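# Mixing in Time from Correlation Decay in Equilibrium, for Lattice Spin Systems Connected to Infinite Temperature

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider spin systems with a finite, symmetric, nearest-neighbor potential on the $d$-dimensional torus of volume $n$, for any $d$. We prove that the following properties are equivalent when each is required uniformly along a path of potentials starting at infinite temperature: superpolynomial decay of correlations in the equilibrium state, weak spatial mixing, relaxation time $O(n^{1+\epsilon})$ of the single-site Glauber dynamics for an explicit $\epsilon(d)>0$, and mixing time $O(n\log n)$. Monotonicity is not assumed. In contrast with the classical equivalence between mixing in time and in space, the hypothesis need not involve any boundary configuration: a single measure at each size and temperature suffices.

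## 1 Introduction

A lattice spin system defines a Gibbs distribution, and the Glauber dynamics samples from this distribution by updating one random spin at a time. On $\mathbb Z^d$, fast convergence of the dynamics (*temporal mixing*) is equivalent to fast decay of correlations (*spatial mixing*). This was established by Stroock and Zegarlinski [18] and refined by Martinelli and Olivieri [14] and Cesi [6]. Dyer, Sinclair, Vigoda and Weitz [9] gave a combinatorial treatment, relating $O(n\log n)$ mixing time to strong spatial mixing.

Both sides of this equivalence quantify over *all boundary configurations*, and so do its modern versions based on entropy factorization and spectral independence [1, 5, 7]. This is a heavy requirement. Most boundary configurations are exponentially unlikely in equilibrium, and for $d\ge3$ some can cause a phase transition along the boundary of a system whose Gibbs state is unique [17]. Decay of correlations in the ordinary sense concerns only the equilibrium state, and says nothing directly about such configurations.

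In this paper we show that ordinary decay of correlations is enough, provided that it holds all the way from infinite temperature. Take a finite, symmetric, nearest-neighbor potential, and suppose that correlations in the torus measures decay faster than any power, uniformly for inverse temperatures $\beta\in[0,\beta_0]$. Then, throughout this interval, the Glauber dynamics on the torus mixes in $O(n\log n)$ steps, and the effect of an arbitrary boundary configuration decays exponentially with the distance from the boundary (*weak spatial mixing*). The same conclusions follow if the relaxation time on the torus is $O(n^{1+\epsilon})$ throughout the interval, for a small $\epsilon(d)$.

Weak spatial mixing was known to imply fast convergence for monotone systems [14] and for $d=2$ [15]. For general systems in higher dimensions, the closest work is that of Yin and Khemani [20], who also follow a path starting at a product measure. They assume decay of correlations under *worst-case* conditioning, and obtain relaxation time $O(n)$, which gives mixing time $O(n^2)$. For our class of potentials and superpolynomial decay, we remove the conditioning from their hypothesis and improve the mixing time to $O(n\log n)$. Their theorem covers more general interactions and also fast power laws. In the opposite direction, a bound on the relaxation time was known to give decay of correlations in equilibrium [12]. We show that along a path it also controls arbitrary boundary configurations.

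The main step is the passage from equilibrium to arbitrary boundary configurations. Brandão and Kastoryano [3] and Ma, Khemani and Sang [13] showed that decay of correlations lets local operations approximately prepare a Gibbs state. We use a process of this kind and keep track of its error exactly, which lets us exchange the interiors of two samples. The cost of the exchange is exponential in the number of atypical sites *on the cut*. A reflection inequality supplies a gain that is exponential in the number of atypical sites *inside the cut*, and for some position of the cut the gain wins.

The result has limits. The hypotheses must hold uniformly on a path, so we prove no equivalence at an isolated temperature, and our theorem does not contain that of [9]. The temporal conclusions are for periodic boundary conditions. We use the symmetry and nearest-neighbor form of the potential, and we do not treat hard constraints.

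Section 2 gives definitions and statements, and Section 3 collects three tools. Section 4 derives spatial from temporal properties. Section 5 contains the main step, and Section 6 returns from space to time.

## 2 Definitions and statements of results

### 2.1 Spin systems

Fix $d\ge1$ and a spin space $S=\{1,\dots,q\}$. For $N\ge3$ let $\mathbb T_N=(\mathbb Z/N\mathbb Z)^d$ with nearest-neighbor edges, and let $n=N^d$. Distances are $\ell^\infty$ distances. We write $B_r(x)$ for the cube of radius $r$ around $x$, and $B_r=B_r(0)$. The restriction of a configuration $\sigma$ to $\Lambda$ is $\sigma[\Lambda]$.

A *path of potentials* is a family of symmetric functions $U_\beta:S\times S\to\mathbb R$, continuously differentiable in $\beta\in[0,\beta_0]$, with $U_0=0$. The basic case is $U_\beta=\beta U$. A self potential $W$ is included by adding $(W(s)+W(s'))/2d$ to $U(s,s')$. Put
$$H_x^\beta(\sigma)=\sum_{i=1}^dU_\beta(\sigma[x],\sigma[x+e_i]),\qquad h_x^\beta=\partial_\beta H_x^\beta,\qquad w_\beta=\exp\Big(-\sum_xH_x^\beta\Big).$$
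In the basic case $h_x^\beta$ is the energy at $x$. After adding a constant multiple of $\beta$ to $U_\beta$ and rescaling the parameter, we may assume that $0\le h_x^\beta\le1$.

The Gibbs distribution on $\mathbb T_N$ is $\mu_N^\beta=w_\beta/Z_N^\beta$. For finite $\Psi\subset\mathbb Z^d$ and a configuration $\tau$ on its outer boundary $\partial\Psi$, the Gibbs distribution on $\Psi$ is denoted by $\mu_\Psi^\tau$. We often suppress $\beta$.

All constants may depend on $d$, $q$ and the path. They never depend on $\beta\in[0,\beta_0]$, on the volume, or on a boundary configuration. This applies in particular to the constants in the definitions below.

### 2.2 The Glauber dynamics

One step of the Glauber dynamics on $\mathbb T_N$ picks a uniformly random site and resamples its spin from $\mu_N$ conditioned on all other spins. The transition matrix is an average of orthogonal projections in $L^2(\mu_N)$, so its eigenvalues are nonnegative. The *relaxation time* is the inverse of its spectral gap.

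For a positive random variable $F$ under a law $P$, and a $\sigma$-field $\mathcal G$, write
$$\mathrm{Ent}_P(F\mid\mathcal G)=\mathbb E_P\Big[F\log\frac F{\mathbb E_P(F\mid\mathcal G)}\Big].$$
For $A\subseteq\mathbb T_N$ put $\mathrm{Ent}_Af=\mathrm{Ent}_{\mu_N}(f\mid\sigma[A^c])$, and let $\mathrm{Ent}f=\mathrm{Ent}_{\mathbb T_N}f$.

### 2.3 Temporal and spatial mixing

Let $\|\cdot\|$ denote total variation distance, and $\|\cdot\|_\Lambda$ the distance between marginals on $\Lambda$. Throughout,
$$\kappa=\frac1{2(d+1)(d+2)}.$$

**Definition 2.1.** The path has *optimal temporal mixing* if there are $C,c>0$ such that any two instances of the dynamics on any $\mathbb T_N$ satisfy $\|X_{kn}-Y_{kn}\|\le Cne^{-ck}$ for all integers $k\ge1$. It has *nearly optimal relaxation* if the relaxation time is $O(nN^{\kappa/2})$.

The first notion is that of [9], applied to tori. It says that the mixing time to accuracy $\delta$ is $O(n\log(n/\delta))$.

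**Definition 2.2.** The path has *entropy factorization* if there is $C$ such that $\mathrm{Ent}f\le C\sum_x\mathrm{Ent}_{\{x\}}f$ for all $N$ and all $f>0$.

**Definition 2.3.** The path has *weak spatial mixing* if there are $C,\alpha>0$ such that
$$\|\mu_\Psi^\tau-\mu_\Psi^{\tau'}\|_\Lambda\le C|\Lambda|e^{-\alpha\,\mathrm{dist}(\Lambda,\partial\Psi)}$$
for all finite $\Lambda\subseteq\Psi\subset\mathbb Z^d$ and all $\tau,\tau'$.

**Definition 2.4.** The path has *equilibrium decay* if for every $p$ there is $C_p$ such that
$$|\mathrm{Cov}_{\mu_N^\beta}(h_0^\beta,g)|\le C_pN^{-p}$$
whenever $|g|\le1$ and $g$ depends only on spins at distance greater than $N^\kappa$ from the origin.

**Remark:** Definition 2.4 involves no conditioning. It is implied by the customary form of exponential decay of correlations, in which $|\mathrm{Cov}_{\mu_N}(f,g)|\le C|A||B|e^{-\alpha\,\mathrm{dist}(A,B)}$ for functions $f,g$ bounded by $1$ and supported on $A,B$.

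### 2.4 Results

**Theorem 2.5.** *For every $d\ge1$ and every path of potentials as in Section 2.1, the following are equivalent, each being understood uniformly over $\beta\in[0,\beta_0]$:*

1. *equilibrium decay;*
2. *weak spatial mixing;*
3. *entropy factorization on tori;*
4. *optimal temporal mixing on tori;*
5. *nearly optimal relaxation on tori.*

For $U_\beta=\beta U$, each property defines a threshold, namely the supremum of those $\beta_0$ for which it holds on $[0,\beta_0]$. The theorem shows that these five thresholds coincide.

The proof passes through the quantity
$$\eta(L)=\sup_{\beta\le\beta_0}\ \max_{\tau,\tau'}\ \|\mu_{B_{2L}}^\tau-\mu_{B_{2L}}^{\tau'}\|_{B_L}.$$

**Theorem 2.6.** *If the path has equilibrium decay, then $\eta(L)=O(1/L)$.*

**Theorem 2.7.** *If $\eta(L)\to0$, then the path has entropy factorization.*

These two theorems give $1\Rightarrow3$. Since weak spatial mixing implies $\eta(L)\to0$, they also give $2\Rightarrow3$. The implications $3\Rightarrow4\Rightarrow5\Rightarrow1$ and $3\Rightarrow2$ are proved in Section 4.

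## 3 Preliminaries

### 3.1 The speed of propagation of information

The next statement is a special case of Lemma 3.1 of [9] and the remark following it. Put $a=(2d-1)e^2$.

**Lemma 3.1.** *Let $F,\Lambda\subseteq\mathbb T_N$ be at distance at least $t$, and let $k\le t/a$ be a positive integer. Start the Glauber dynamics, and the dynamics that ignores all updates in $F$, from the same configuration. They can be coupled so that after $kn$ steps they differ on $\Lambda$ with probability at most $4|\Lambda|e^{-t}$.*

### 3.2 Entropy

We use three standard facts.

- **(E1)** $\mathrm{Ent}_P(F\mid\mathcal G)$ decreases when $\mathcal G$ is enlarged.
- **(E2)** If $Q\le\lambda P$, then $\mathrm{Ent}_Q(F\mid\mathcal G)\le\lambda\,\mathrm{Ent}_P(F\mid\mathcal G)$.
- **(E3)** If $F$ is a function of independent variables $Y_0,\dots,Y_m$, then $\mathrm{Ent}(F\mid Y_0)\le\sum_{j\ge1}\mathrm{Ent}(F\mid Y_i,\ i\ne j)$.

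The first two hold because $\mathrm{Ent}_P(F\mid\mathcal G)$ is the minimum of $\mathbb E_P[F\log(F/g)-F+g]$ over positive $\mathcal G$-measurable $g$, and the integrand is nonnegative. Fact (E2) is the Holley–Stroock principle [11]. Fact (E3) is tensorization of entropy for product measures (see [4]), applied conditionally on $Y_0$.

### 3.3 A reflection inequality

The following is a form of the chessboard estimate of Fröhlich, Israel, Lieb and Simon [10]. Let $b\ge2$ divide $N$, with $N\ge2b$. Cover $\mathbb T_N$ by the $(N/b)^d$ cubes $Q=bz+\{0,\dots,b\}^d$, which overlap on their faces. An event determined by the spins in one such cube can also be regarded as an event on $\mathbb T_{2b}$.

**Lemma 3.2.** *If each event $A_Q$ is determined by the spins in $Q$, then*
$$\mu_N\Big(\bigcap_QA_Q\Big)\le\frac{Z_{2b}^{(N/2b)^d}}{Z_N}\prod_Q\mu_{2b}(A_Q)^{2^{-d}}.$$

**Proof:** Cut the torus along the hyperplanes $x_1\in b\mathbb Z$ into $m\ge2$ slabs. Let $M_j(\xi,\xi')$ be the total weight of the configurations of slab $j$ that equal $\xi,\xi'$ on its two faces and satisfy the events of its cubes. Edges within a face are counted with half their energy. Then
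$$Z_N\,\mu_N\Big(\bigcap_QA_Q\Big)=\mathrm{tr}(M_1\cdots M_m)\le\prod_j\mathrm{tr}(M_jM_j^{\mathsf T})^{1/2},$$
by Cauchy–Schwarz and submultiplicativity of the Frobenius norm.

Since the potential is symmetric, $\mathrm{tr}(M_jM_j^{\mathsf T})$ is the weight, on a torus with first side $2b$, of the events of slab $j$ together with their mirror images. Repeat this in the other directions. We obtain one factor for each $Q$, with exponent $2^{-d}$. That factor is the weight on $\mathbb T_{2b}$ of the intersection of $A_Q$ with all its mirror images, which is at most $Z_{2b}\,\mu_{2b}(A_Q)$. ■

## 4 From Temporal to Spatial Mixing

This section proves the easier implications of Theorem 2.5. The arguments are standard; compare [4, 9, 12].

**Proof that $3\Rightarrow4$:** Let $P$ be the transition matrix, and let $\nu$ have density $f$ with respect to $\mu_N$. Updating $x$ lowers the relative entropy $D(\nu\|\mu_N)=\mathrm{Ent}f$ by $\mathrm{Ent}_{\{x\}}f$. By convexity and entropy factorization, which extends to $f\ge0$ by continuity, one step multiplies the relative entropy by at most $1-1/(Cn)$. Hence
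$$D(\nu P^{kn}\|\mu_N)\le e^{-k/C}D(\nu\|\mu_N).\tag{1}$$
The initial relative entropy is $O(n)$, and Pinsker's inequality completes the proof. ■

**Proof that $4\Rightarrow5$:** The second eigenvalue $\lambda$ satisfies $\lambda^{kn}\le2Cne^{-ck}$ for all $k$. Thus $\lambda\le e^{-c/n}$, and the relaxation time is $O(n)$. ■

**Proof that $5\Rightarrow1$:** We may assume that $N$ is large. Let $r=\lfloor N^\kappa\rfloor$, $k=\lfloor r/a\rfloor$ and $f=h_0-\mu_N(h_0)$. Let $P_*$ be the dynamics that ignores updates outside $B_r$. It is reversible and fixes every $g$ as in Definition 2.4, so $\mu_N(gf)=\mu_N(g\,P_*^{kn}f)$.

By Lemma 3.1, $|P_*^{kn}f-P^{kn}f|=O(e^{-r})$ pointwise. By assumption, $\|P^{kn}f\|_{L^2(\mu_N)}\le\exp(-ckN^{-\kappa/2})$. Both bounds decay faster than any power of $N$. ■

**Proof that $3\Rightarrow2$:** Let $t=\mathrm{dist}(\Lambda,\partial\Psi)$. We may assume $t\ge a$. Put $\Psi'=\{y:\mathrm{dist}(y,\Lambda)<t\}\subseteq\Psi$ and $F=\partial\Psi'$, so that $|F|\le(2t+1)^d|\Lambda|$. On $\Lambda$, every $\mu_\Psi^\tau$ is a mixture of measures $\mu_{\Psi'}^\xi$.

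Embed $\Psi'\cup F$ in a large torus and put $\nu=\mu_N(\cdot\mid\sigma[F]=\xi)$. This measure agrees with $\mu_{\Psi'}^\xi$ on $\Lambda$, and it is stationary for the dynamics that ignores updates in $F$. Single-site conditional probabilities are bounded below, so $D(\nu\|\mu_N)=O(|F|)$. With $k=\lfloor t/a\rfloor$, Lemma 3.1, inequality (1) and Pinsker's inequality give
$$\|\nu-\mu_N\|_\Lambda\le4|\Lambda|e^{-t}+O\big(|F|^{1/2}e^{-k/(2C)}\big).$$
This bound does not depend on $\xi$, and weak spatial mixing follows. ■

## 5 From Equilibrium to Arbitrary Boundary Configurations

Here we prove Theorem 2.6. We represent a sample with boundary configuration $\tau$, and a sample on the torus, as local functions of random *seeds*. The law of a seed is a product measure reweighted by local terms, and these terms are tiny wherever the configuration looks typical. Exchanging two seeds inside a cube therefore changes their joint weight appreciably only near atypical sites on the surface of the cube.

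Assume equilibrium decay, fix $\beta\le\beta_0$, and let $L$ be large. Set
$$r=\lceil(7L)^\kappa\rceil,\qquad k=r^{d+1},\qquad R=(2r+1)k,\qquad b=20R.$$
Then $R^{d+1}=O(\sqrt L)$. Let $N$ be a multiple of $b$ in $[6L,7L]$. A quantity is called *negligible* if it is $O(L^{-p})$ for every $p$.

We work with three systems: the torus $\mathbb T_N$, the torus $\mathbb T_{2b}$, and the *frozen system*. The last is $\mathbb T_N$ with the spins outside $B_{2L}$ fixed to an arbitrary configuration $\tau$. Its Gibbs distribution is $\mu^\tau:=\mu_{B_{2L}}^\tau$.

### 5.1 An exact representation

Consider any of the three systems, and write $\mathbb T$ for its torus. Let $E_x^s$ be the kernel that resamples the unfrozen spins of $B_r(x)$ from their conditional Gibbs distribution at parameter $s$. Define
$$K_x^s(\zeta,\zeta')=(1-h_x^s(\zeta))\mathbf 1_{\zeta'=\zeta}+h_x^s(\zeta)E_x^s(\zeta,\zeta').$$
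Realize this kernel as a function of the spins in $B_{r+1}(x)$ and a uniform mark $u\in[0,1]$. We use the same translation-invariant rule in all three systems whenever $B_r(x)$ contains no frozen site.

A *seed* $\omega$ consists of a spin at each site and a finite set of points $(x,s,u)\in\mathbb T\times[0,\beta]\times[0,1]$. Under the *reference law* $\mathbb P$, the spins are independent and uniform, and the points form an independent Poisson process of unit intensity. Thus $\mathbb P$ is a product over sites.

The seed drives a *forward process* $(X_s)_{0\le s\le\beta}$. At unfrozen sites, $X_0$ is given by the spins of the seed. At each point $(x,s,u)$ the process applies $K_x^s$ with mark $u$. This is a classical analog of the continuous-time construction in [13].

Let $e(s)$ be the mean of $h_0^s$ in the Gibbs distribution of the unfrozen torus $\mathbb T$ at parameter $s$. Put
$$v_x^s=E_x^sh_x^s-e(s),\qquad\phi_x(\omega)=-\int_0^\beta v_x^s(X_s)\,ds,\qquad\Phi=\sum_x\phi_x.$$
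The function $v_x^s$ depends only on spins in $B_{r+1}(x)$, and $|v_x^s|\le1$.

We also define a *backward procedure*, which produces a seed from a configuration $\sigma$. Its randomness $Y$ is a marked Poisson process of rate $2$ at each site, independent of $\sigma$. Start from $\sigma$ and let $s$ decrease from $\beta$ to $0$. At a point $(x,s)$ of $Y$, with current configuration $\zeta'$, toss a fair coin.

- On heads, record a point with probability $1-h_x^s(\zeta')$, and leave the configuration unchanged.
- On tails, draw $\zeta$ from $E_x^s(\zeta',\cdot)$. With probability $h_x^s(\zeta)$, record a point and move to $\zeta$. Otherwise do nothing.

Each recorded point receives a mark, chosen uniformly among those for which the forward rule undoes the step. The configuration at time $0$ supplies the spins of the seed, with independent uniform spins at frozen sites. The forward process driven by this seed ends at $\sigma$.

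Let $\nu$ be the law of the seed when $\sigma$ is drawn from the Gibbs distribution at $\beta$. The next lemma is a path-reversal identity of the Jarzynski–Crooks type [8, 19].

**Lemma 5.1.** *The density $d\nu/d\mathbb P$ is proportional to $e^\Phi$. For the two unfrozen tori it equals $e^\Phi$.*

**Proof:** By reversibility of $E_x^s$, the backward procedure records a point at $x$ while passing from $\zeta'$ to $\zeta$ (possibly equal to $\zeta'$) at rate
$$\frac{w_s(\zeta)}{w_s(\zeta')}K_x^s(\zeta,\zeta').$$
The total recording rate at $x$ is $1-h_x^s+E_x^sh_x^s$.

Consider a history with points $(x_j,s_j)$, where $s_1<\dots<s_m$, and successive configurations $\zeta_0,\dots,\zeta_m$. Put $\mathcal K=\prod_jK_{x_j}^{s_j}(\zeta_{j-1},\zeta_j)$. If $n'$ sites are unfrozen, the density of this history under $\mathbb P$ is $q^{-n'}e^{-\beta|\mathbb T|}\mathcal K$. With $Z$ the partition function, its density under $\nu$ is
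$$\frac{\mathcal K}Z\left[w_\beta(\zeta_m)\prod_{j=1}^m\frac{w_{s_j}(\zeta_{j-1})}{w_{s_j}(\zeta_j)}\right]\exp\Big(-\sum_x\int_0^\beta(1-h_x^s+E_x^sh_x^s)(X_s)\,ds\Big).$$
Set $s_0=0$ and $s_{m+1}=\beta$. Since $w_0=1$, the square bracket equals
$$\prod_{j=0}^m\frac{w_{s_{j+1}}(\zeta_j)}{w_{s_j}(\zeta_j)}=\exp\Big(-\sum_x\int_0^\beta h_x^s(X_s)\,ds\Big).$$
The ratio of the two densities is therefore
$$q^{n'}Z^{-1}\exp\Big(-|\mathbb T|\int_0^\beta e(s)\,ds\Big)\,e^\Phi.$$
Given the history, the marks and the unused spins have the same law under $\mathbb P$ and $\nu$. This proves the first assertion. On an unfrozen torus, differentiating $\log Z$ gives
$$\log Z=|\mathbb T|\Big(\log q-\int_0^\beta e(s)\,ds\Big),\tag{2}$$
so the constant is $1$. ■

### 5.2 Locality and typical behavior

A *chain* is a sequence of points with increasing times whose consecutive sites are at distance at most $2r+1$. A set of points is *tame* if it contains no chain of $k$ points. Subsets of tame sets are tame. A Poisson process of rate at most $3$ per site fails to be tame with probability at most
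$$N^d\,\frac{(3\beta(4r+3)^d)^k}{k!}\le N^d(C/r)^k,$$
which is negligible.

A point at $y$ reads only $B_{r+1}(y)$ and changes only $B_r(y)$, so information travels along chains. For a tame set of points, the history on $B_{r+1}(x)$ is thus unaffected by deleting any points outside $B_R(x)$. This is true in both directions of time.

**Lemma 5.2.** *On $\mathbb T_N$, the quantities $\mathbb E_{\mathbb P}|\phi_x|$ and $\|\nu-\mathbb P\|$ are negligible. So are*
$$\|\mu_N-\mu_{2b}\|_{B_{4R}}\qquad\text{and}\qquad\big|(N/2b)^d\log Z_{2b}-\log Z_N\big|.$$

**Proof:** Work on either unfrozen torus, with Gibbs distributions $\mu^s$. The function $g=\mathrm{sign}(v_x^s)$ depends only on spins outside $B_r(x)$, and $\mu^s(|v_x^s|)=\mathrm{Cov}_{\mu^s}(h_x^s,g)$. Both tori have side between $r$ and $r^{1/\kappa}$, so equilibrium decay makes this quantity negligible.

Let $\mathcal L_s=\sum_x(K_x^s-I)$ and $V_s=\sum_xv_x^s$. Reversibility of $E_x^s$ gives $\mu^sK_x^s=(1-h_x^s+E_x^sh_x^s)\mu^s$. Hence
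$$\partial_s\mu^s=\sum_x(e(s)-h_x^s)\,\mu^s=\mu^s\mathcal L_s-V_s\mu^s.$$
The law $p_s$ of $X_s$ under $\mathbb P$ satisfies $\partial_sp_s=p_s\mathcal L_s$ and $p_0=\mu^0$. Markov kernels contract total variation, so variation of constants gives
$$\|p_s-\mu^s\|\le\int_0^s\mu^{s'}(|V_{s'}|)\,ds',$$
which is negligible. It follows that $\mathbb E_{\mathbb P}|\phi_x|\le\int_0^\beta p_s(|v_x^s|)\,ds$ is negligible. By Lemma 5.1,
$$\|\nu-\mathbb P\|=\mathbb E_{\mathbb P}(1-e^\Phi)_+\le\mathbb E_{\mathbb P}|\Phi|,$$
and this is negligible too.

Now couple the forward processes on the two tori by using the same seed on $B_{6R}$. If both point sets are tame, the processes agree on $B_{4R}$ at all times. So $\|\mu_N^s-\mu_{2b}^s\|_{B_{4R}}$ is negligible, uniformly in $s\le\beta$. In particular, the two functions $e(s)$ differ negligibly, and (2) gives the last assertion. ■

We next define the atypical sites. Let $\bar\phi_x(\omega)$ be the value of $\phi_x$ on $\mathbb T_N$ after deleting the points outside $B_R(x)$. It depends only on the seed in $B_{2R}(x)$, is bounded by $\beta$ in absolute value, and equals $\phi_x$ for tame seeds.

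Put $J=\lfloor L/(20R)\rfloor$. For $1\le t\le J$ let $\rho_t=L+10Rt$ and $C_t=B_{\rho_t}$. Given two seeds $\omega,\omega'$, *exchanging them in $C_t$* produces two new seeds:

- $\hat\omega$, equal to $\omega'$ in $C_t$ and to $\omega$ elsewhere;
- $\hat\omega'$, equal to $\omega$ in $C_t$ and to $\omega'$ elsewhere.

This map is an involution preserving $\mathbb P\otimes\mathbb P$. Let $\varepsilon=N^{-d-1}$, and let $\mathcal E_{x,t}$ be the event that $|\bar\phi_x|>\varepsilon$ for at least one of the four seeds $\omega,\omega',\hat\omega,\hat\omega'$. Call $\omega$ *rough at $x$* if
$$\mathbb P\{\omega':(\omega,\omega')\in\mathcal E_{x,t}\}>\varepsilon\quad\text{for some }t\le J.$$
This property depends only on $\omega$ in $B_{2R}(x)$.

Let $\omega_x(\sigma,Y)$ be the restriction to $B_{2R}(x)$ of the seed produced by the backward procedure on $\mathbb T_N$ after deleting the points of $Y$ outside $B_{3R}(x)$. For tame $Y$ it agrees with the true seed. Call $x$ *bad* in $\sigma$ if
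$$\Pr_Y\big(\omega_x(\sigma,Y)\text{ is rough at }x\big)>\varepsilon.$$
Whether $x$ is bad is determined by $\sigma[B_{4R}(x)]$.

**Lemma 5.3.** *There is a negligible $\gamma$ such that, for every integer $c\ge0$,*
$$\mu_N(\text{more than }cb^d\text{ sites are bad})\le\gamma^{c+1}.$$

**Proof:** Under $\mathbb P\otimes\mathbb P$ each of the four seeds has law $\mathbb P$. By Lemma 5.2, tameness and Markov's inequality, $\mathcal E_{x,t}$ has negligible probability. By Markov's inequality again, roughness at $x$ has negligible probability under $\mathbb P$, and hence under $\nu$. A third application shows that $\mu_N(x\text{ is bad})$ is negligible. By Lemma 5.2, the same local event has negligible probability under $\mu_{2b}$. Let $\gamma_0$ be the maximum of these last probabilities over $x$.

If more than $cb^d$ sites are bad, then some $c+1$ bad sites are congruent modulo $b$. Fix $c+1$ congruent sites, and shift the cubes of Lemma 3.2 so that these sites are centers of cubes. The corresponding events are then determined by distinct cubes. The prefactor in Lemma 3.2 is at most $2$, by Lemma 5.2. So the chosen sites are all bad with probability at most $2\gamma_0^{(c+1)2^{-d}}$. There are at most $N^{d(c+1)}$ choices, and we may take $\gamma=2N^d\gamma_0^{2^{-d}}$. ■

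### 5.3 Exchanging the interiors of two samples

The *shell* of $C_t$ is the set of sites $x$ for which $B_{2R}(x)$ meets both $C_t$ and its complement. It equals $B_{\rho_t+2R}\setminus B_{\rho_t-2R}$. Let $c_t(\sigma)$ be the number of bad sites in the shell. Since $\rho_t\le3L/2$, all these sites are at distance more than $4R$ from the frozen sites.

**Lemma 5.4.** *For every $t\le J$, every integer $c\ge0$, and every event $F$ determined by the spins in $B_{\rho_t-2R}$,*
$$\mu^\tau(F\cap\{c_t\le c\})\le(1+O(1/L))\,e^{4\beta c}\mu_N(F).$$

**Proof:** A superscript $\tau$ marks the objects of the frozen system. Draw $\sigma$ from $\mu^\tau$, and produce $\omega$ by the backward procedure of the frozen system, with randomness $Y$. Independently draw $\omega'$ from the seed law $\nu$ of $\mathbb T_N$. By Lemma 5.1, the pair has density
$$\mathcal D(\omega,\omega')=\mathrm{const}\cdot\exp\big(\Phi^\tau(\omega)+\Phi(\omega')\big)$$
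with respect to $\mathbb P\otimes\mathbb P$.

Let $\mathcal G$ be the event that the points of $Y$ and $\omega'$ together form a tame set, and that $\mathcal E_{x,t}$ fails at every site $x$ of the shell that is not bad in $\sigma$.

**Claim 1.** *For every $\sigma$, $\Pr(\mathcal G\mid\sigma)\ge1-O(1/L)$.*

By Lemma 5.2 we may replace the law of $\omega'$ by $\mathbb P$ at negligible cost. Tameness then fails with negligible probability, whatever $\sigma$ is. If $Y$ is tame and $x$ is in the shell, then $\omega$ agrees with $\omega_x(\sigma,Y)$ on $B_{2R}(x)$, because $B_{4R}(x)$ has no frozen site.

If $x$ is not bad, then $\omega_x(\sigma,Y)$ is rough with probability at most $\varepsilon$. If it is not rough, then $\mathcal E_{x,t}$ has conditional probability at most $\varepsilon$. The union bound over $x$ costs $2\varepsilon N^d=2/N$. □

**Claim 2.** *On $\mathcal G$ we have $\mathcal D(\omega,\omega')\le e^{4\beta c_t(\sigma)+4/N}\mathcal D(\hat\omega,\hat\omega')$. Moreover, the forward process on $\mathbb T_N$ driven by $\hat\omega'$ ends in a configuration that agrees with $\sigma$ on $B_{\rho_t-2R}$.*

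All four seeds are tame, so every term indexed by $x$ is determined by the relevant seed on $B_{2R}(x)$. Consider
$$\phi_x^\tau(\omega)+\phi_x(\omega')-\phi_x^\tau(\hat\omega)-\phi_x(\hat\omega').$$

- If $B_{2R}(x)$ misses $C_t$, the first term cancels the third and the second cancels the fourth.
- If $B_{2R}(x)\subseteq C_t$, there are no frozen sites nearby. The first term cancels the fourth and the second cancels the third.
- If $x$ is in the shell, all four terms are values of $\bar\phi_x$. Each has absolute value at most $\beta$ if $x$ is bad, and at most $\varepsilon$ otherwise.

Summing over $x$ gives the inequality. For $y\in B_{\rho_t-2R}$, the seeds $\omega$ and $\hat\omega'$ agree on $B_{2R}(y)$, which gives the second assertion. □

Let $\mathcal S$ be the set of pairs $(\omega,\omega')$ such that $\mathcal D(\omega,\omega')\le e^{4\beta c+4/N}\mathcal D(\hat\omega,\hat\omega')$ and the torus process driven by $\hat\omega'$ ends in $F$. The claims show that
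$$\Pr(\mathcal S)\ge(1-O(1/L))\,\mu^\tau(F\cap\{c_t\le c\}).$$
On the other hand, the exchange preserves $\mathbb P\otimes\mathbb P$, so a change of variables gives
$$\Pr(\mathcal S)\le e^{4\beta c+4/N}\nu(X_\beta\in F)=e^{4\beta c+4/N}\mu_N(F).\qquad■$$

It remains to find a shell without bad sites. We compare volume with surface, in the spirit of Martirosyan's argument for the low-temperature Ising model in a field [16].

**Proof of Theorem 2.6:** Let $m_t$ be the number of bad sites in $B_{\rho_t+2R}$. It is determined by the spins in $B_{\rho_t+6R}\subseteq B_{\rho_{t+1}-2R}$. For $t<J$, Lemmas 5.4 and 5.3 therefore give
$$\mu^\tau(m_t>b^dc_{t+1})\le\sum_{c\ge0}\mu^\tau(m_t>b^dc,\ c_{t+1}\le c)\le2\sum_{c\ge0}e^{4\beta c}\gamma^{c+1},$$
which is negligible. The shell of $C_{t+1}$ is disjoint from $B_{\rho_t+2R}$. Hence, outside an event of negligible $\mu^\tau$-probability,
$$m_{t+1}\ge m_t+c_{t+1}\ge(1+b^{-d})m_t\qquad\text{for all }t<J.$$
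Now $Jb^{-d}=\Omega(\sqrt L)$, while $m_J\le N^d$. For large $L$ these inequalities force $m_1=0$, and so $c_1=0$.

Apply Lemma 5.4 with $t=1$ and $c=0$. For every event $F$ determined by the spins in $B_L$ we obtain $\mu^\tau(F)\le\mu_N(F)+O(1/L)$. Thus $\|\mu^\tau-\mu_N\|_{B_L}=O(1/L)$, uniformly in $\tau$ and $\beta$. ■

## 6 From Spatial to Temporal Mixing

In this section we prove Theorem 2.7. As in [5, 6], we bound the entropy of a cube in terms of smaller cubes. Those arguments condition on the spins along a cut, which calls for strong spatial mixing. We instead lower the parameter gradually to $0$ along the cut, following each change by a local update as in [3, 13]. These updates will show that the system is nearly a local function of independent pieces.

Assume that $\eta(L)\to0$. For a function $\theta:\mathbb T_N\to[0,\beta_0]$, let $\pi_\theta$ be the Gibbs distribution with Hamiltonian $\sum_xH_x^{\theta(x)}$.

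**Lemma 6.1.** *There is a function $\delta(r)$, decaying faster than any power of $r$, with the following property. Suppose that $N\ge2r+3$ and that $\theta$ varies by at most $\beta_0r^{-d-1}$ on $B_{r+1}(x)$. Then any two conditionings of $\pi_\theta$ on the spins outside $B_r(x)$ give marginals on $B_1(x)$ at distance at most $\delta(r)$.*

**Proof:** Let $\ell\le r/2$. The part of the Hamiltonian involving $B_{2\ell}(x)$ differs by $O(1/r)$ from one with a constant parameter. So any two boundary configurations for $B_{2\ell}(x)$ give marginals on $B_\ell(x)$ at distance at most $\eta(\ell)+O(1/r)$.

Use the scales $\ell=3^j\in[\sqrt r,r/2]$, from the outside in. Since $B_{3\ell}(x)$ contains the boundary of $B_{2\ell}(x)$, the Markov property shows that these bounds multiply. There are $\Omega(\log r)$ factors, and they tend to $0$ uniformly as $r\to\infty$. ■

Fix $N$, $\beta$ and $f>0$. For $L\le N$ let $Q_L=\{1,\dots,L\}^d$ and
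$$\Gamma(L)=L^{-d}\sum_{z\in\mathbb T_N}\mathrm{Ent}_{z+Q_L}f.$$
Then $\Gamma(N)=\mathrm{Ent}f$ and $\Gamma(1)=\sum_x\mathrm{Ent}_{\{x\}}f$.

**Lemma 6.2.** *There are constants $L_0,C$ such that, if $L>L_0$ and either $L=N$ or $L\le2N/3$, then*
$$\Gamma(L)\le(1+CL^{-2/3})\max_{L'\le2L/3}\Gamma(L').$$

**Proof:** In this proof we set
$$r=\lceil L^\kappa\rceil,\qquad M=r^{d+1},\qquad\chi=(4r+3)^d,\qquad R=(2r+1)M\chi=O(L^{1/3}).$$
Let $A$ be a cube of side $L$, and let $A^+$ be the set of sites within distance $R$ of $A$. Partition $A^+$ into boxes $V_1,\dots,V_{2^d}$ with sides at most $\lceil L/2\rceil+R$. Put $V_0=\mathbb T_N\setminus A^+$, which is empty if $L=N$. Let $\Sigma$ be the set of sites that have a neighbor in a different part.

*The interpolation.* Color the torus greedily with $\chi$ colors, so that sites of the same color are at distance more than $2r+1$. Start with $\theta\equiv\beta$ and perform $M$ rounds. In round $j$, visit the sites within distance $(M-j)(r+1)$ of $\Sigma$, one color after another, and lower $\theta$ by $\beta/M$ at each visited site.

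When $x$ is visited, every site of $B_{r+1}(x)$ has been visited in all earlier rounds. Thus $\theta$ varies by at most $\beta/M$ on $B_{r+1}(x)$, both before and after the visit. At the end $\theta=0$ on $\Sigma$.

List the resulting Gibbs distributions in reverse order as $\pi_0,\dots,\pi_m$. Then $\pi_m=\mu_N$, the measure $\pi_0$ is a product over the parts $V_j$, and $m=O(ML^d)$. Let $x_i$ be the site whose parameter differs between $\pi_{i-1}$ and $\pi_i$, and let $D_i=B_r(x_i)$.

*Two laws on paths $(X_0,\dots,X_m)$.*

- Under $P$, draw $X_0$ from $\pi_0$, and obtain $X_i$ from $X_{i-1}$ by resampling $D_i$ according to $\pi_i$.
- Under $Q$, draw $X_m$ from $\mu_N$, and obtain $X_{i-1}$ from $X_i$ by resampling $D_i$ according to $\pi_{i-1}$.

Both laws are supported on the paths with $X_i[D_i^c]=X_{i-1}[D_i^c]=:\xi_i$ for every $i$. Writing out the probabilities gives
$$\frac QP=\prod_{i=1}^m\frac{\pi_i(\xi_i)}{\pi_{i-1}(\xi_i)}=\prod_{i=1}^m\frac{\pi_{i-1}(g_i\mid\xi_i)}{\pi_{i-1}(g_i)}.$$
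Here $g_i$ is the ratio of the unnormalized weights of $\pi_i$ and $\pi_{i-1}$. It depends only on $B_1(x_i)$ and takes values in $[e^{-\beta_0},1]$. By Lemma 6.1 each factor is $1+O(\delta(r))$. Hence, for large $L$,
$$e^{-1/L}P\le Q\le e^{1/L}P.\tag{3}$$
In either direction the updates form $M\chi$ layers, and information travels a distance of at most $2r+1$ per layer. So it travels at most $R$ in total.

*The entropy estimate.* Put $F=f(X_m)$. Realize $Q$ from $X_m$ and an independent family $Y$ of random numbers. Since $\mathrm{dist}(A,V_0)>R$, the configuration $X_0[V_0]$ is a function of $X_m[A^c]$ and $Y$. By (E1), (E2) and (3),
$$\mathrm{Ent}_Af=\mathrm{Ent}_Q(F\mid X_m[A^c],Y)\le\mathrm{Ent}_Q(F\mid X_0[V_0])\le e^{1/L}\mathrm{Ent}_P(F\mid X_0[V_0]).\tag{4}$$

Realize $P$ from the independent configurations $X_0[V_j]$ and one independent random number per update. The sites $x_i$ lie within distance $R$ of $\Sigma$, so they can be covered by $O((L/R)^{d-1})$ cubes of side $R$. Assign each update to a cube containing its site $x_i$, and group the random numbers accordingly. Apart from $X_0[V_0]$, we now have the following independent variables:

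- $2^d$ variables, each influencing $X_m$ only inside a cube of side $L_1=\lceil L/2\rceil+3R$;
- $O((L/R)^{d-1})$ variables, each influencing $X_m$ only inside a cube of side $3R$.

Call these cubes $A_j$. The variables other than the $j$th determine $X_m[A_j^c]$. By (E3), (E1), (E2) and (3),
$$\mathrm{Ent}_P(F\mid X_0[V_0])\le\sum_j\mathrm{Ent}_P(F\mid X_m[A_j^c])\le e^{1/L}\sum_j\mathrm{Ent}_{A_j}f.\tag{5}$$

Combine (4) and (5), sum over all translates of the construction, and divide by $L^d$. This gives
$$\Gamma(L)\le e^{2/L}\Big[(2L_1/L)^d\,\Gamma(L_1)+O(R/L)\,\Gamma(3R)\Big].$$
The lemma follows because $R/L=O(L^{-2/3})$, and $L_1,3R\le2L/3$ for large $L$. ■

**Proof of Theorem 2.7:** Start from $L=N$ and apply Lemma 6.2 until the side length is at most $L_0$. The lengths decrease geometrically, so the product of the factors $1+CL^{-2/3}$ is bounded by a constant.

On a cube $A$ of side at most $L_0$, every conditional Gibbs distribution is within a constant factor of the uniform product measure. By (E2) and (E3), $\mathrm{Ent}_Af\le C'\sum_{x\in A}\mathrm{Ent}_{\{x\}}f$. Thus $\Gamma(L)\le C'\Gamma(1)$ for $L\le L_0$, and therefore $\Gamma(N)=O(\Gamma(1))$. ■

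This completes the proof of Theorem 2.5.
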